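# The genus of codon graphs and of other high-dimensional Cartesian products

Claude

*Autonomous unpublished manuscript*

**Abstract.** The codon graph joins words that differ by one letter. In Tlusty's model of the genetic code, its genus limits the number of amino-acids. Here we study the genus of Cartesian products of many connected graphs of bounded size. Euler's formula gives a lower bound that depends on how many triangles of each factor can serve as faces. We prove that this bound is the exact genus of every sufficiently high power of a connected graph that has a perfect matching and is either triangle-free or edge-transitive. This determines the genus of codon graphs for every even alphabet and all sufficiently long words. For odd alphabets and words of length $n$, the bound is correct up to an additive error $e^{o(n)}$. In particular, the group $\mathbb Z_3^n$ has genus $3^n(5n-12)/24+e^{o(n)}$. We also find the minimal surfaces, orientable or not, of the two natural codon graphs. Their genera are 17 and 29, below the values 25 and 41 used in the model, and their coloring numbers are 17 and 22.

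## 1. Introduction

A molecular reader usually errs by one letter at a time. Its likely errors therefore form a graph, the Cartesian product of one complete graph for each position of the word. The 64 codons give $K_4\times K_4\times K_4$. If two letters are indistinguishable in the third position, the graph is $K_4\times K_4\times K_3$. Tlusty (2007) proposed that the number of amino-acids is limited by the coloring number of the simplest surface that carries this graph. He used embeddings with quadrilateral faces and obtained the limits 25 and 20. The same face count was applied to transcription factor binding sites (Itzkovitz et al., 2006). Codon graphs contain triangles, however, so a quadrilateral embedding need not be minimal.

The genus of a product is an old problem. It is known for a single complete graph (Ringel and Youngs, 1968), for the hypercube (Beineke and Harary, 1965), and for $K_q\times K_2$ (Sun, 2023, completing work of Ringel). White (1970) and Pisanski (1980) treated many products of bipartite graphs by joining mirror-image copies of an embedding. Further bipartite families are still being settled (Millichap and Salinas, 2021; Galea and Gauci, 2024), and there are asymptotic results for nearly bipartite factors (Mohar et al., 1990). Triangles have been a persistent obstacle. The formula of Jungerman and White (1980) for abelian groups excludes factors $\mathbb Z_3$. The product of three triangles has genus 7 (Mohar et al., 1985; Brin and Squier, 1988), while for five triangles Kotrbčík and Pisanski (2015) left a range from 133 to 190. To our knowledge, even the leading constant for $n$ triangles was open.

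Below, we derive the lower bound and state when long products attain it. We then return to the natural codon graphs and list what remains open. The proofs are in the appendices. They borrow the mirror-image copies of White and Pisanski, but require no factor to be bipartite or regular.

## 2. Triangles set a lower bound on the genus

Let $G=H_1\times\dots\times H_n$, $n\ge2$, be a Cartesian product of connected simple graphs. Each factor has between 2 and $q$ vertices, called *letters*. A *line* in direction $i$ is a copy of $H_i$ obtained by fixing the other letters. A *square* is a 4-cycle that uses two directions. Every triangle lies in a line. We write $\gamma(G)$ for the orientable genus.

We build embeddings from partial ones. Each edge consists of two opposite *arcs*. Consider a set of arc-disjoint directed cycles of length at least three, called faces. The *link* of a vertex $v$ is the digraph on its neighbors in which $u\to w$ whenever a face has the corner $u\to v\to w$. The faces form a *partial map* if no link contains a cycle. Reversing all faces gives the *mirror* map.

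In a partial map, each link is a disjoint union of directed paths, possibly single points. We call these paths *fans*. An arc in no face is *free*. A fan at $v$ that runs from $u$ to $w$ has the free *exit* $v\to u$ and the free *entry* $w\to v$. Every free arc at $v$ arises in this way.

A cyclic order of the fans at each vertex completes a partial map: a walk that arrives along the entry of one fan leaves along the exit of the next. Every link becomes a single cycle, so the result is an orientable embedding (Gross and Tucker, 1987).

A *patch* is a partial map whose faces are all triangles. Let $t(H)$ be the number of faces in a maximum patch of $H$. If $G$ has $V$ vertices and $E$ edges, put

$$(1)\qquad \gamma_0(G)=1-\frac V2+\frac E4-\frac T8,\qquad T=\sum_{i=1}^n \frac{V}{|H_i|}\,t(H_i).$$

Take a cellular embedding with Euler characteristic $\chi$ and $f_3$ triangular faces. Since the face lengths $|f|$ sum to $2E$,

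$$(2)\qquad 1-\frac\chi2=\gamma_0(G)+\frac18\Big[(T-f_3)+\sum_{|f|>4}(|f|-4)\Big].$$

If the embedding is orientable, its triangular faces within a line form a patch, because every vertex has neighbors outside that line. Hence $f_3\le T$ and $\gamma(G)\ge\gamma_0(G)$.

For $K_q$, each link of a patch has at most $q-2$ arcs, so $t(K_q)\le\lfloor q(q-2)/3\rfloor$. This count is valid on non-orientable surfaces too. Known embeddings give equality for $q\notin\{5,7,9\}$ (Appendix D).

## 3. Long products attain the bound when their letters can be paired

Call an edge of $H$ *exposed* if one of its arcs is free in some maximum patch. Every edge is exposed when $H$ is triangle-free or edge-transitive. Choose a matching of exposed edges in each factor, and call a letter *matched* if this matching covers it.

**Theorem 1.** *For every $q\ge2$ and $0<\varepsilon<1/2$ there is $n_0$ with the following property. Let $G$ be a product of $n\ge n_0$ connected graphs with $2$ to $q$ vertices, each with a chosen matching of exposed edges. If $B$ vertices of $G$ have fewer than $\varepsilon n$ matched letters, then*

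$$(3)\qquad \gamma_0(G)\le\gamma(G)\le\gamma_0(G)+\tfrac18q^2n^2B .$$

*In particular, $\gamma(G)=\gamma_0(G)$ if at least $\varepsilon n$ of the matchings are perfect.*

The proof has three steps. We first group the positions into modules, each of which supplies a fan with a prescribed entry and exit (Appendix A). We next join the other fans by squares until few remain (Appendix B). Finally, we use the prescribed fans to close the links (Appendix C).

**Corollary 2.** *Let $H$ be connected with at least two vertices, and let a largest matching of exposed edges miss $d$ of them. If $d=0$, then $\gamma(H^n)=\gamma_0(H^n)$ for all large $n$. Otherwise $0\le\gamma(H^n)-\gamma_0(H^n)\le d^ne^{o(n)}$.*

**Corollary 3.** *For fixed $q\ge2$,*

$$(4)\qquad \gamma(K_q^n)=1+\frac{q^{n-1}}8\,(c_qn-4q)+\eta,\qquad c_q=q(q-1)-t(K_q),$$

*where $0\le\eta\le e^{o(n)}$, and $\eta=0$ if $q$ is even and $n$ is large. For $q\notin\{5,7,9\}$ we have $c_q=\lceil q(2q-1)/3\rceil$.*

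The genus of a group is the least genus of its Cayley graphs. Theorem 1 reaches the case of $\mathbb Z_3$ factors when the exponent is bounded and the rank is large.

**Corollary 4.** *Fix $q$. Let $\Gamma=\mathbb Z_{m_1}\times\dots\times\mathbb Z_{m_n}$, where $3=m_1\mid m_2\mid\dots\mid m_n\le q$ and exactly $a$ of the $m_i$ equal 3. As $n\to\infty$, the genus of $\Gamma$ is $1+|\Gamma|(6n-a-12)/24+\eta$ with $0\le\eta\le e^{o(n)}$. If at least $\varepsilon n$ of the $m_i$ are even and $n\ge n_0(q,\varepsilon)$, then $\eta=0$.*

The error terms cannot simply be dropped.

**Proposition 5.** *Let $n\ge2$.*

*(i) If $|H|$ and $t(H)$ are odd, then $\gamma(H^n)\ge\gamma_0(H^n)+n/8$.*

*(ii) If $H$ is a tree whose color classes differ in size by $k$, then $\gamma(H^n)\ge\gamma_0(H^n)+n|E(H)|k^{n-1}/12$.*

By (i), $K_3^n$ never attains the bound, and the lower bound for five triangles rises to 134. By (ii), the star with $d+1$ leaves shows that the base $d$ in Corollary 2 cannot be lowered in general.

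## 4. The genus of the natural codon graphs and its impact on the coloring limit

Tlusty (2007) allows non-orientable surfaces and measures them by $1-\chi/2$. Let $\gamma^*(G)$ be the minimum of this quantity over all surfaces that carry $G$. In this convention the natural codon graphs already attain the bound, by explicit embeddings (Appendix E).

**Theorem 6.** *We have $\gamma^*(K_4\times K_4\times K_3)=17$, and $\gamma^*(K_4^n)=1+4^{n-2}(5n-8)$ for every $n\ge3$.*

| Code | $V$ | $E$ | Triangles | Squares | $\gamma^*$ | Coloring number |
|---|---|---|---|---|---|---|
| 48 codons | 48 | 192 | 64 | 48 | **17** (25) | **17** (20) |
| 64 codons | 64 | 288 | 96 | 72 | **29** (41) | **22** (25) |

Table 1. **Minimal embeddings of the codon graphs.** The coloring number is Heawood's $\lfloor(7+\sqrt{1+48\gamma^*})/2\rfloor$. The values of Tlusty (2007) are in parentheses.

The agreement between the 48-codon graph and the twenty amino-acids thus depends on a non-minimal surface. With the minimal surface, which the model specifies, the proposed limit falls below the observed number.

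## 5. Limitations of the results and open questions

1. The threshold $n_0$ produced by the proof is very large. Theorem 1 gives no information about short words.
2. We do not determine the exact genus for odd alphabets. For $K_3^n$ the error lies between $n/8$ and $e^{o(n)}$.
3. Theorem 6 does not determine the orientable genus of the two natural graphs.
4. Our results concern the topology alone. They do not test whether a coloring number limits the number of amino-acids.

## Appendix A

*Modules and their tiles* – Label the letters of each factor by distinct residues modulo $q$. An edge of a product is a *matching edge* if it is a copy of an edge of a chosen matching. A partial map is *full* if it consists of a maximum patch in every line together with some squares.

A *tile* is a directed cycle of two or four free arcs along matching edges, such that at each of its vertices its two arcs are the entry and exit of a single fan. We call that fan a *unit*.

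**Lemma A.** *For all $q$ and $0<\delta<1$ there is $m_0$ such that every product of $m\ge m_0$ factors has a full partial map with vertex-disjoint tiles that cover every vertex with at least $\delta m$ matched letters.*

*Proof.* Put

$$\beta=\lceil2/\delta\rceil,\qquad D=1+2q^2(\beta+1),\qquad w=3q(D+1),\qquad h=\lceil\delta m/2\rceil.$$

Write the product as $W\times Y$, where $W$ comprises the first $w$ factors. For $y\in Y$, let $S(y)$ be its set of matched positions. We tile the vertices $(x,y)$ with $|S(y)|\ge h$. For large $m$ these include all the required vertices, and $h\ge2q^{w+1}$.

*Choosing directions.* Form a bipartite graph by joining each set $S$ of at least $h$ positions of $Y$ to $h$ of the sets $S\setminus\{i\}$. Degrees on the second side are at most $m\le\beta h$. Split each vertex on that side into $\beta$ vertices of degree at most $h$. By König's theorem, the edges can then be properly colored with $h$ colors. This gives distinct elements $i_1(S),\dots,i_h(S)$ of each $S$ such that, for every color $\kappa$ and set $S'$,

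$$(\mathrm{A1})\qquad \#\{S:\ S\setminus\{i_\kappa(S)\}=S'\}\le\beta .$$

Number the edges of each chosen matching by distinct residues modulo $q$. Let $\rho(y)\in\mathbb Z_q$ be the sum of the numbers of the edges covering the matched letters of $y$. Give each pair $(x,\rho)$ two colors of its own.

If $\kappa,\kappa'$ are the colors of $(x,\rho(y))$, assign to $(x,y)$ the square spanned by its matching edges in directions $i_\kappa(S(y))$ and $i_{\kappa'}(S(y))$. Since $x$, $S$ and $\rho$ are constant on this square, the assigned squares partition the vertices to be tiled.

Suppose a line contains an edge of an assigned square. Its projection to $Y$ determines the direction $i$ and the set $S\ni i$. It therefore determines $\kappa$, then $x$ and $\rho$, and finally the edge itself. In particular, no line contains two such edges.

For each edge of a chosen matching, fix a maximum patch in which one of its arcs is free. Suppose an edge of an assigned square lies in no triangle of this patch. Then place the patch on its line and on that of the opposite edge, and take these two edges as tiles of length two.

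Orient each remaining square. On each of its four lines, place the fixed patch or its mirror so that the arc of the square is free. The reverse arc is then not free.

*Joining the fans.* Let $v=(x,y)$ lie on such an oriented square. The arc entering $v$ belongs to a fan with some exit $v\to(x,y')$. The arc leaving $v$ belongs to a fan with some entry $(x,y'')\to v$. Choose a position $l$ of $W$, a maximum patch $P$ of $H_l$, and a fan of $P$ at $x_l$. Write its entry as $x'\to x$ and its exit as $x\to x''$. Add the two faces

$$(x',y)\to(x,y)\to(x,y')\to(x',y')\to(x',y),$$
$$(x,y'')\to(x,y)\to(x'',y)\to(x'',y'')\to(x,y'').$$

To make their arcs available we use five auxiliary lines. The $l$-line through $v$ receives $P$. The $l$-lines through $(x,y')$ and $(x,y'')$ receive its mirror. The line joining $(x',y)$ to $(x',y')$, and the line joining $(x'',y)$ to $(x'',y'')$, each receive the mirror of the patch on the parallel line through $v$.

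The projection of either of the last two lines determines $x$ and an edge of the assigned square at $v$. So neither line contains an edge of an assigned square. Each can be requested only by the two ends of the determined edge, and by both only if they choose the same $l$.

Restrict $l$ to the $3D+3$ positions with $l\equiv\sum_kx_k \pmod q$. Two vertices that request the same $l$-line then have the same $x$, and their sets $\{y,y',y''\}$ meet.

Given $x$ and $z\in Y$, at most $D$ vertices $(x,y)$ have $z\in\{y,y',y''\}$. Indeed, if $y\ne z$, they differ only at $i=i_\kappa(S(y))$, where $\kappa$ is one of the $2q$ colors belonging to $x$. The set $S(z)$ is $S(y)$ or $S(y)\setminus\{i\}$. By Eq. A1 there are at most $\beta+1$ choices of $i$ for each $\kappa$, and then at most $q$ choices of letter.

Each vertex thus has to avoid the choices of at most $3D+2$ others. We choose $l$ greedily, so that all auxiliary lines are distinct. All remaining lines receive arbitrary maximum patches.

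The faces are arc-disjoint. To see this, it remains to consider a line containing an arc $u\to v$ of an oriented square. There we used one free arc leaving $v$ and one entering $u$. They differ because $v\to u$ is not free, and neither is $u\to v$.

No link contains a cycle. Only one free arc is used on each of the four mirror lines, so a corner involving that arc lies on no cycle. The only other new corners are the two at $v$. They join three fans into one, whose entry and exit are the arcs of the oriented square. That square is now a tile. ∎

## Appendix B

*Reducing the number of fans* – Given a partial map with designated tiles, call all fans other than their units *ordinary*. Their entries and exits are *ordinary arcs*. A *layer* is a copy of a subproduct obtained by fixing the other letters.

**Lemma B.** *There is an absolute constant $\Delta_0$ with the following property. Suppose $A$ and $A'$ have full partial maps with at most $\Delta$ ordinary fans at each vertex, where $\Delta\ge\Delta_0$. Then $A\times A'$ has a full partial map with at most $1.99\Delta$ ordinary fans at each vertex. It is obtained by placing the given map or its mirror in every layer and adding squares made of ordinary arcs.*

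*Proof.* Color the vertices of $A$ black or white, independently and uniformly. At a vertex $x$ with $f(x)$ ordinary fans, require the number of ordinary exits leading to the opposite color to be within $0.01\Delta$ of $f(x)/2$. Require the same of the entries.

By Hoeffding's inequality, this fails with probability at most $4e^{-0.0002\Delta}$. Each failure event is mutually independent of all but at most $(2\Delta+1)^2$ others. For large $\Delta$, the Lovász local lemma (Alon and Spencer, 2016) gives a coloring with no failure.

The ordinary arcs from black to white form a bipartite graph of maximum degree at most $0.51\Delta$. Split it into $\lfloor0.51\Delta\rfloor$ matchings $M_c$. A vertex with $f(x)\ge0.99\Delta$ meets at least $0.485\Delta$ of them. Obtain matchings $M'_c$ in $A'$ in the same way.

Mirror the layer $A\times\{y\}$ when $y$ is white, and the layer $\{x\}\times A'$ when $x$ is black. For every $c$, every $x\to x'$ in $M_c$ and every $y\to y'$ in $M'_c$, add the face

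$$(x,y)\to(x',y)\to(x',y')\to(x,y')\to(x,y).$$

These squares consist of free arcs, and they are arc-disjoint because $M_c$ and $M'_c$ are matchings. At a given vertex of a layer they use only exits or only entries. Each fan therefore meets at most one new corner. No cycle is created, and each corner reduces the number of fans by one.

If $f(x)$ or $f(y)$ is below $0.99\Delta$, the bound at $(x,y)$ is immediate. Otherwise $x$ and $y$ share at least $0.46\Delta$ indices $c$, and at most $1.54\Delta$ ordinary fans remain. ∎

## Appendix C

*Proof of Theorem 1* – Put $p=\binom q2$ and $R=\lceil(16p+32)/\varepsilon\rceil$. Take $m_0$ from Lemma A with $\delta=\varepsilon/2$. Choose $M=2^s$ with $m_0\le n/(RM)<2m_0$. Divide the positions as evenly as possible into $RM$ *modules*, and group these into $R$ *blocks* of $M$ modules each. Fix an order of the blocks and of the modules.

Apply Lemma A to each module, and then $s$ rounds of Lemma B within each block. Every block obtains a full *reference map* with at most $\Delta=\lceil1.99^s\max(\Delta_0,2m_0q)\rceil$ ordinary fans at each vertex. For large $n$,

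$$(\mathrm{C1})\qquad 4\Delta R^2p\le M .$$

Color the ordinary arcs of each reference map greedily with $1,\dots,4\Delta$, so that arcs with a common vertex have different colors. Number the pairs of letters $0,\dots,p-1$. The *type* of an arc is the number of the pair it exchanges.

A module is *active* at $v$ if its part of $v$ lies on one of its tiles. Let $\sigma(v)$ be the set of active modules. Call $v$ *good* if $|\sigma(v)|\ge(4p+8)M$. Any other vertex has fewer than

$$\delta n+(4p+8)M\cdot\frac{2n}{RM}\le\varepsilon n$$

matched letters, so at most $B$ vertices are not good.

A block is *rich* at $v$ if it has at least $4\Delta R$ active modules. By Eq. C1, the other blocks together hold at most $M$ active modules. A good vertex therefore has at least $4p+7$ rich blocks.

*Orienting the layers.* A matching with one extra edge is a forest. So for each position $i$ and type $\tau$ there is a map $\varphi_{i,\tau}$ from the letters to $\mathbb Z_2$ that separates the ends of every matching edge and the two letters of the pair $\tau$.

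Let $r_j(v)$ be the number of rich blocks before block $j$, and put $\tau_j(v)=\lfloor r_j(v)/2\rfloor\bmod p$. In the layer of block $j$ through $v$, place the reference map or its mirror according to whether

$$(\mathrm{C2})\qquad \sum_{i\notin\text{block }j}\varphi_{i,\tau_j(v)}(v_i)$$

is 0 or 1. This value is constant on the layer. We obtain a full partial map of $G$, whose ordinary arcs inherit their colors and types. The fans at $v$ are the ordinary fans of the blocks and one unit for each active module.

*Reserving units.* Let $v$ be good. For a block $j$ and a type $\tau$, the *helper* is the rich block $j'\ne j$ that is preceded by exactly $2\tau$ rich blocks other than $j$. For each color $c$, reserve for $(j,\tau,c)$ the $(4\Delta(j-1)+c)$-th active module of this helper.

The reserved modules are distinct and lie in the first $2p$ rich blocks. The module reserved for $(j,\tau,c)$ *serves* the ordinary arc of block $j$ at $v$ that has type $\tau$ and color $c$, if there is one.

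This module depends only on the letters outside block $j$. Moreover, $r_{j'}\in\{2\tau,2\tau+1\}$, so $\tau_{j'}=\tau$ whether or not block $j$ is rich. Eq. C2 gives:

**(I)** An ordinary arc between good vertices is served by the same module at both ends. The layers of that module's block through the two ends are mirror images.

*Ordering the fans.* Call the unreserved active modules *spacers*. There are at least $(4p+7)M$ of them, and at most $M$ in any block. Since no block holds more than half, they can be arranged in a cycle with neighbors in different blocks.

Give each module reserved for block $j$ its own gap in this cycle, between two spacers that lie neither in block $j$ nor in the first $2p$ rich blocks. At least $5M$ gaps qualify, so Eq. C1 allows a greedy choice. We say that such a gap *belongs to* $j$. Make all these choices as a function of $\sigma(v)$ alone.

List the units of the spacers around the cycle, forward or backward according to the parity $\sum_i\varphi_{i,0}(v_i)$. For each ordinary fan $\Phi$, form the string

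$$(\text{unit serving the exit of }\Phi,\quad \Phi,\quad \text{unit serving the entry of }\Phi).$$

Insert it, in this order, into the gap of the earlier of its two modules. Insert every other reserved unit into its own gap. This orders all the fans at $v$. At vertices that are not good, order the fans arbitrarily. We now have an orientable embedding.

Consider a step along a tile edge of a module in block $j$. It preserves $\sigma$ and changes the parity. It also changes the sum in Eq. C2 for every other block. Mirroring a layer exchanges entries and exits, and so reverses its strings. Hence:

**(II)** A step from a good vertex along a tile edge in block $j$ leads to a good vertex and mirrors the layers of all other blocks. It reverses the cycle of spacers and the contents of every gap that does not belong to $j$.

*Tracing the faces.* Let $u\to v\to w$ be a corner between consecutive fans, where $v$ and all its neighbors are good. The two arcs lie in different blocks. Let $z$ be the fourth vertex of the square they span.

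Suppose first that both fans are units. They lie in or beside a gap that belongs to neither of their blocks. By (II), the same two modules are consecutive at $u$, $w$ and $z$. Their order is reversed at $u$ and $w$ and restored at $z$. Also by (II), $w\to z$ is a tile arc of the first module and $z\to u$ is a tile arc of the second. The face is therefore $u\to v\to w\to z\to u$.

Suppose next that $v\to w$ is ordinary, so that $u\to v$ is a tile arc of the module serving it. By (I), this module serves the arc at $w$ as well, and $w\to z$ is its tile arc. By (II), $z\to u$ is the mirror copy of $v\to w$ and is served by the same module. The serving unit follows the ordinary fan at $w$ and $u$, where the ordinary arcs are entries. It precedes the ordinary fan at $z$. The face is again $u\to v\to w\to z\to u$.

Finally, if $u\to v$ is ordinary, apply the last argument to the preceding corner of the face. That argument needs only the two ends of the ordinary arc to be good.

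Every corner of a face longer than four thus lies within distance one of a vertex that is not good. Degrees are less than $qn$, so these faces have total length at most $q^2n^2B$. Every line carries a maximum patch, so $f_3=T$. Eq. 2 now gives Eq. 3. ∎

## Appendix D

*Proof of Corollaries 2 and 3* – If every chosen matching misses at most $d$ letters, where $d\ge1$, then

$$B\le d^n\sum_{k<\varepsilon n}\binom nkq^k\le d^n(eq/\varepsilon)^{\varepsilon n}.$$

Since $\varepsilon$ is arbitrary, the error in Eq. 3 is at most $d^ne^{o(n)}$. If the matchings are perfect, $B=0$. For $K_q$ we have $d=0$ or $1$ according to the parity of $q$, and Eq. 1 becomes the main term of Eq. 4.

It remains to show that $t(K_q)=\lfloor q(q-2)/3\rfloor$ for $q\notin\{5,7,9\}$. We use three published results on orientable embeddings.

* If $q\not\equiv1\pmod3$ and $q\ne5,9$, then $\gamma(K_q\times K_2)=(q-2)(q-3)/6$ (Sun, 2023). The inequality $\gamma\ge\gamma_0=((q-2)^2-t(K_q))/4$ gives $t(K_q)\ge q(q-2)/3$.
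* If $q\equiv1,4\pmod{12}$, then $K_{q+1}$ minus an edge has a triangular embedding (Ringel, 1974; Jungerman, 1975). Delete a vertex that is not on the missing edge.
* If $q\equiv7,10\pmod{12}$ and $q\ne7$, then $K_{q+1}$ has a minimal embedding with a single non-triangular face (Sun, 2021). By Euler's formula this face is a pentagon. Delete one of its vertices.

In the last two cases the deleted vertex is adjacent to all the others. The remaining $(q^2-2q-2)/3$ triangles therefore form a patch. ∎

*Proof of Corollary 4* – The upper bounds follow from Theorem 1 and the estimate above, applied to the product of the cycles $C_{m_i}$.

For the lower bound, it suffices to consider an irredundant generating set. Let it have $j$ elements of order two, $k$ of order three and $l$ others. The group $\Gamma/3\Gamma$ has rank $n$, so $k+l\ge n$. The group $3\Gamma$ has rank $n-a$, so $j+l\ge n-a$.

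By irredundancy, every triangle of the Cayley graph comes from a generator of order three. Each bounds at most one face. Euler's formula gives genus at least $1+|\Gamma|(3j+5k+6l-12)/24$, and

$$3j+5k+6l\ge5(k+l)+(j+l)\ge6n-a.\qquad ∎$$

*Proof of Proposition 5* – (i) Fix a direction. It has an even number of arcs, and every face of length four uses an even number of them. Its share $t(H)|H|^{n-1}$ of $T$ is odd. So either it has fewer triangular faces than this share, or a face longer than four uses it an odd number of times, necessarily at least three. A face that does so for $k$ directions has $|f|-4\ge\max(1,3k-4)\ge k$. The bracket in Eq. 2 is therefore at least $n$.

(ii) Let $\psi$ be $+1$ on the larger color class and $-1$ on the other. Give an arc in direction $i$ at $v$ the weight $\prod_{j\ne i}\psi(v_j)$. The total weight is $2n|E(H)|k^{n-1}$. Every face of length four is a square and has weight zero. Any other face has length at least six, and so has weight at most $|f|\le3(|f|-4)$. Now apply Eq. 2. ∎

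## Appendix E

*Minimal embeddings of the codon graphs* – On any surface, a line $K_4$ contains at most two triangular faces and a line $K_3$ at most one. Eq. 2 therefore gives the lower bounds of Theorem 6.

For the upper bounds we list unoriented triangles and squares, with the maximal number of triangles. They form a closed surface if, at every vertex, their corners join all the edges into a single cycle. The letters are the elements of the field $\mathbb F_4=\{0,1,a,b\}$.

For $K_4^n$ with $n\ge3$, let $a_i,b_i,c_i$ be the edges that add $a,b,1$ in position $i$, with indices modulo $n$. Take the following faces.

* In every line, take the triangles $\{0,1,a\}$ and $\{0,1,b\}$.
* Wherever $v_i\in\{0,1\}$, take the square spanned by $b_{i+1},a_{i+2}$.
* Wherever $v_i\in\{a,b\}$, take the squares spanned by $b_{i+1},c_i$ and by $c_i,a_{i+2}$.

Each condition is constant on its square. The corners at $v$ form the cycle $a_1b_1a_2b_2\dots a_nb_n$, with $c_i$ inserted between $a_i$ and $b_i$ if $v_i\in\{0,1\}$, and between $b_{i+1}$ and $a_{i+2}$ otherwise.

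For the 48 codons, write a vertex as $(x,y,z)$ with $z\ne0$, and put $u=x+y$. The value of $u$ labels the vertices of any line in direction 1 or 2. For $g\neq0$, let $X_g,Y_g,Z_g$ be the edges that add $g$ to $x,y,z$, where $Z_g$ requires $g\ne z$. Take the following faces.

* In each line of direction 1, take the two triangles containing the pair $\{z,bz\}$.
* In each line of direction 2, take the two triangles containing the pair $\{0,bz\}$.
* Take each line of direction 3.
* Take the square spanned by $X_g,Y_g$ whenever $\{u,u+g\}$ is neither $\{z,bz\}$ nor $\{0,bz\}$.
* Take the square spanned by $X_g,Z_g$ if $u\in\{0,g\}$, and that spanned by $Y_g,Z_g$ otherwise.

Again each condition is constant on its square. The list is invariant under multiplying all three letters by $a$, so it suffices to check $z=1$. There the corners form these cycles:

| $u$ | Cycle of edges |
|---|---|
| $0$ | $X_a\ Z_a\ Z_b\ X_b\ X_1\ Y_1\ Y_b\ Y_a$ |
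| $a$ | $X_a\ Z_a\ Z_b\ Y_b\ X_b\ X_1\ Y_1\ Y_a$ |
| $b$ | $Y_a\ Z_a\ Z_b\ X_b\ X_a\ X_1\ Y_1\ Y_b$ |
| $1$ | $Y_a\ Z_a\ Z_b\ Y_b\ X_b\ X_a\ X_1\ Y_1$ |

Each cycle contains all eight edges. The surface has 64 triangles and 48 squares, so $\chi=48-192+112=-32$ and $\gamma^*=17$. ∎
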